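# A Pumping Proof that CLIA Synthesis over Finitely Many Examples Is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Cyphert, D'Antoni, and Reps showed that realizability over finitely many examples is decidable for single-invocation syntax-guided synthesis problems in linear integer arithmetic with conditionals (CLIA). Their algorithm computes, as a semi-linear set, exactly the output vectors that the grammar can produce. We give a short proof of both results that works directly on derivation trees. Each tree is enlarged to a linear set of outputs by pumping outside its guards. A pigeonhole argument shows that finitely many trees account for all outputs, and a closure test detects when enough trees have been seen. The only external result used is the decidability of Presburger arithmetic.

## 1 Introduction

A *syntax-guided synthesis* (SyGuS) problem asks for a term that is generated by a given grammar and meets a given specification [1]. The problem is *unrealizable* if no such term exists. Unrealizability is undecidable in general [4], but it can often be established by showing that no term is correct even on a finite set of example inputs [6].

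Hu et al. [7] proved that this finite-example question is decidable for linear integer arithmetic (LIA) and for its extension with conditionals (CLIA). Their specifications, like ours, are *single-invocation*: they relate each input to the output on that input. The difficulty in CLIA is a circular dependence. The integer outputs depend on the truth values that guards can take, and those truth values depend on the integer outputs.

The proof in [7] turns the grammar into equations by grammar-flow analysis. One rewriting removes subtraction, and a second removes conditionals. The integer equations are solved by Newton's method over semirings, whose convergence theorem is imported from [5]. The Boolean equations have their own solver, and an outer iteration alternates between the two solvers to resolve the circularity.

Our proof needs none of these steps, because it *never pumps inside a guard*. When part of a tree is copied or removed, its guards travel with it unchanged, so we never have to ask whether a guard value is attainable. The price is that the pumping argument shows only that some finite collection of trees suffices, without bounding the size of their guards. No bound is needed, since a family of attainable outputs is complete exactly when it is closed under the productions, and that is decidable.

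The proof has two parts.

**(1)** We adapt Parikh's cut-and-paste argument [10] to derivation trees of an unmodified CLIA grammar, with full proofs (§4).

**(2)** We deduce that a single enumeration loop computes the exact output set of every nonterminal, integer or Boolean. This decides realizability over finitely many examples for every specification in Presburger arithmetic (§5).

Our aim is a simpler proof, and we claim no running-time bound. §6 gives the sources of the ideas we use.

## 2 Illustrative Example

Suppose that we want $f(x)=2x+2$ on the examples $x=1$ and $x=2$, so the required output vector is $(4,6)$. The grammar, in abbreviated notation, is

$$S ::= x \mid S+3 \mid \mathrm{ite}(B,S,0), \qquad B ::= S<2 .$$

Write truth values as $0$ and $1$. The guard $\beta_1=(x<2)$ has value $(1,0)$, and the guard $\beta_2=(\mathrm{ite}(\beta_1,x+3,0)<2)$ has value $(0,1)$. The term $z=\mathrm{ite}(x+3<2,x,0)$ has value $(0,0)$.

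*Pumping.* Inserting "$+3$" at the root of a term adds $(3,3)$ to its output. Inserting it in the then-branch of $\mathrm{ite}(\beta_1,\cdot,0)$ adds $(3,0)$, and with $\beta_2$ as the guard it adds $(0,3)$. We say that these three positions have *coefficients* $(1,1)$, $(1,0)$, and $(0,1)$. Repeated insertion gives the following attainable outputs.

| Term | Outputs obtained by pumping |
|---|---|
| $x$ | $(1,2)+\mathbb N(3,3)$ |
| $\mathrm{ite}(\beta_1,x,0)$ | $(1,0)+\mathbb N(3,3)+\mathbb N(3,0)$ |
| $\mathrm{ite}(\beta_1,z,0)$ | $(0,0)+\mathbb N(3,3)+\mathbb N(3,0)$ |
| $\mathrm{ite}(\beta_2,x,0)$ | $(0,2)+\mathbb N(3,3)+\mathbb N(0,3)$ |
| $\mathrm{ite}(\beta_2,z,0)$ | $(0,0)+\mathbb N(3,3)+\mathbb N(0,3)$ |

*Closure.* The union of these sets contains $(1,2)$, and it is closed under adding $(3,3)$ and under zeroing any coordinates. It therefore contains every output of $S$. Modulo $3$, the target $(4,6)$ matches only the second row, in which the first coordinate always exceeds the second. Hence the problem is unrealizable.

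We will show that every CLIA grammar has a finite table of this kind on every finite set of examples.

## 3 Background

This section fixes notation for the setting of [7].

### 3.1 CLIA Grammars and Their Outputs

A *CLIA grammar* $G$ has a finite set $N$ of nonterminals, a start symbol $S$, and finitely many well-typed productions $X\to\sigma(X_1,\dots,X_k)$. Each nonterminal has type integer or Boolean. The integer-valued operators are $\mathrm{Num}(c)$, $\mathrm{Var}(x)$, Plus, Minus, and IfThenElse. The Boolean-valued operators are And, Not, and LessThan. An *LIA grammar* uses only Num, Var, Plus, and Minus.

An *$X$-tree* is a finite, complete derivation tree for the nonterminal $X$, with each node carrying the production applied there. A *tree* is an $X$-tree for some $X$. The type of a node is the type of its nonterminal, and $t|_p$ is the subtree of $t$ at node $p$.

Fix example inputs $E=\langle i_1,\dots,i_d\rangle$. The *value* $[\![t]\!]\in\mathbb Z^d$ lists the outputs of the term derived by $t$ on these inputs. Boolean values lie in $\{0,1\}^d$. All vector operations, including products, are coordinatewise, and $\|\cdot\|$ is the maximum norm. In particular,

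$$[\![\mathrm{IfThenElse}]\!](b,u,v)=b\,u+(\mathbf 1-b)\,v .$$

The *output set* of $X$ is $V(X)=\{[\![t]\!] : t\text{ is an }X\text{-tree}\}$.

**Definition 3.1 (Closed family).** A family $U=(U(X))_{X\in N}$ of sets of values of the appropriate types is *closed* if, for every production $X\to\sigma(X_1,\dots,X_k)$,

$$\forall v_1\in U(X_1),\dots,v_k\in U(X_k):\quad [\![\sigma]\!](v_1,\dots,v_k)\in U(X). \tag{1}$$

The family $V$ is closed. By induction on trees, it is contained in every closed family.

### 3.2 Synthesis over Examples

*Presburger arithmetic* is the first-order theory of $(\mathbb Z,+,<,0,1)$. The truth of its sentences is decidable [11].

**Definition 3.2 (Realizability).** Let $\psi(o,\bar x)$ be a Presburger formula relating an output $o$ to an input $\bar x$. The problem $(\psi,G)$ is *realizable over $E$* if

$$\exists v\in V(S):\quad \bigwedge_{j=1}^d\psi(v_j,i_j). \tag{2}$$

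For a finite set $P\subseteq\mathbb Z^d$, let $P^*$ be the set of linear combinations of its elements with coefficients in $\mathbb N=\{0,1,\dots\}$, where $\emptyset^*=\{\mathbf 0\}$. A *semi-linear set* is a finite union of *linear sets* $v+P^*$. Such a description translates directly into a Presburger formula.

## 4 Pumping CLIA Derivation Trees

In this section, we label nodes by their influence on the output. We then show how to insert and delete the part of a tree between two nodes with equal labels.

### 4.1 Labeling Nodes

A node is *exposed* if it and all its ancestors have integer type. Thus no node of a guard is exposed, and a tree with a Boolean root has no exposed nodes. Give each edge between exposed nodes a *factor*:

- $\mathbf 1$ and $\mathbf 1$ for the two arguments of Plus;
- $\mathbf 1$ and $-\mathbf 1$ for the two arguments of Minus;
- $b$ and $\mathbf 1-b$ for the two branches of an IfThenElse whose guard has value $b$.

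**Definition 4.1 (Label).** The *coefficient* of an exposed node is the product $s\in\{-1,0,1\}^d$ of the factors on the path from the root to that node. Its *label* is $(Y,s)$, where $Y$ is its nonterminal. We write $\Lambda(t)$ for the set of labels in $t$.

There are at most $L=|N|\,3^d$ labels. The labels within the subtree at an exposed node depend only on that subtree and on the coefficient of that node.

**Lemma 4.2 (Replacement).** *Let $p$ be a node of $t$ with label $(Y,s)$. Replacing $t|_p$ by a $Y$-tree $u$ adds $s\,([\![u]\!]-[\![t|_p]\!])$ to the value of $t$. The label at $p$ and all labels outside $t|_p$ are unchanged.*

*Proof.* Since $p$ is exposed, it lies in no guard. The guards of nodes outside $t|_p$ are therefore unchanged, and so are the factors of all edges outside $t|_p$. This proves the claim about labels. The value at $p$ changes by $[\![u]\!]-[\![t|_p]\!]$. By the semantics of the three operators above, each step toward the root multiplies the change by the factor of the edge traversed. These factors have product $s$. ∎

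### 4.2 Inserting and Deleting Pumps

**Definition 4.3 (Pump).** Suppose that two exposed nodes $p,q$ of a tree $w$ have the same label $\ell=(Y,s)$, and that $p$ is a proper ancestor of $q$. Then $(\ell,g)$ is a *pump* of $w$, where

$$g=s\,([\![w|_p]\!]-[\![w|_q]\!]).$$

A pump found in one tree can be used in any tree that contains its label.

**Lemma 4.4 (Insertion).** *Let $(\ell,g)$ be a pump of some tree, and let $t$ be an $X$-tree with $\ell\in\Lambda(t)$. Then there is an $X$-tree $t'$ with $[\![t']\!]=[\![t]\!]+g$ and $\Lambda(t')\supseteq\Lambda(t)$.*

*Proof.* Take $w,p,q,s$ as in Definition 4.3, and let $u$ be the subtree of $t$ at a node labeled $\ell$. Replace $u$ by a copy of $w|_p$. The root of the copy has coefficient $s$, so the copy of $q$ again has label $\ell$. Replace the subtree at that node by $u$. By Lemma 4.2, the total change in value is

$$s\,([\![w|_p]\!]-[\![u]\!])+s\,([\![u]\!]-[\![w|_q]\!])=g .$$

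The labels of $t$ outside $u$ survive both replacements. Those inside $u$ reappear, because the root of $u$ again has coefficient $s$. ∎

Conversely, a tree with a large value has a small pump that can be removed without losing a label. Let $M\ge1$ bound the absolute values of the constants in $G$ and the input values in $E$, and put $K=2^{L^2}M$.

**Lemma 4.5 (Deletion).** *Let $t$ be an $X$-tree with $\|[\![t]\!]\|>K$. Then there are a pump $(\ell,g)$ of $t$ with $\|g\|\le 2K$ and an $X$-tree $t'$ with fewer nodes such that $[\![t]\!]=[\![t']\!]+g$ and $\Lambda(t')=\Lambda(t)$.*

*Proof.* Define the *height* of an exposed node as the largest number of edges on a downward path of exposed nodes starting there. A node of height $0$ is a constant or a variable. Plus and Minus at most double the largest norm of their arguments, and IfThenElse takes each coordinate from one of its branches. Hence the subtree at a node of height $h$ has a value of norm at most $2^hM$.

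Since $\|[\![t]\!]\|>K\ge 1$, the root of $t$ has integer type and height greater than $L^2$. Consider the last $L^2+1$ nodes on a longest path of exposed nodes from the root. Each has height at most $L^2$, so its subtree has a value of norm at most $K$.

For each such node $p$, let $\Lambda_p$ be the set of labels that occur in $t$ at or below $p$. There are at most $L$ choices for the label of $p$, and $1\le|\Lambda_p|\le L$. Thus two of these nodes, $p$ above $q$, have the same label and satisfy $|\Lambda_p|=|\Lambda_q|$. Since $\Lambda_q\subseteq\Lambda_p$, the two sets are equal.

The nodes $p,q$ define a pump $(\ell,g)$ with $\|g\|\le2K$. Obtain $t'$ by replacing $t|_p$ with $t|_q$. By Lemma 4.2, this subtracts $g$ from the value and preserves the labels outside $t|_p$. Because $p$ and $q$ have the same coefficient, the labels in the new subtree form the set $\Lambda_q=\Lambda_p$. ∎

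## 5 Deciding Unrealizability of CLIA Problems over Examples

In this section, we obtain the decision procedure by pumping larger and larger trees until the resulting sets are closed.

### 5.1 Computing the Output Sets

Let $T_n$ be the finite set of trees with at most $n$ nodes, counting the nodes in guards. Define

$$
\begin{aligned}
P_n(t)&=\{\,g : (\ell,g)\text{ is a pump of a tree in }T_n\text{ and }\ell\in\Lambda(t)\,\},\\
U_n(X)&=\bigcup_{X\text{-trees }t\in T_n}\big([\![t]\!]+P_n(t)^*\big).
\end{aligned}
$$

Each $U_n(X)$ is semi-linear, and its description can be computed by listing $T_n$.

**Lemma 5.1.** *For all $n$ and $X$, we have $U_n(X)\subseteq V(X)$. For some $n$, equality holds for every $X$.*

*Proof.* The inclusion follows by applying Lemma 4.4 repeatedly, which is possible because insertion never loses a label.

For equality, consider

- the triples $(X,[\![t]\!],\Lambda(t))$, where $t$ is an $X$-tree with $\|[\![t]\!]\|\le K$, and
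- the pumps $(\ell,g)$, of all trees, with $\|g\|\le 2K$.

Both collections are finite. Choose one witnessing tree for each member, and take $n$ so large that $T_n$ contains all the witnesses.

Let $t$ be any $X$-tree. Apply Lemma 4.5 for as long as the value has norm greater than $K$. The number of nodes decreases at each step, so the process ends with an $X$-tree $t_0$ such that

$$\|[\![t_0]\!]\|\le K,\qquad \Lambda(t_0)=\Lambda(t),\qquad [\![t]\!]=[\![t_0]\!]+g_1+\dots+g_m .$$

Here $m\ge0$, and each $g_j$ comes from a pump $(\ell_j,g_j)$ with $\ell_j\in\Lambda(t)$ and $\|g_j\|\le2K$. By the choice of $n$, some $X$-tree $t_1\in T_n$ has the same value and label set as $t_0$, and every $g_j$ lies in $P_n(t_1)$. Therefore $[\![t]\!]\in[\![t_1]\!]+P_n(t_1)^*\subseteq U_n(X)$. ∎

### 5.2 Checking Unrealizability

> **Algorithm 1.** On input $G,\psi,E$:
>
> 1. Compute $U_1,U_2,\dots$, and stop at the first closed family $U_n$.
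> 2. Return *Realizable* if (2) holds with $U_n(S)$ in place of $V(S)$. Otherwise return *Unrealizable*.

**Theorem 5.2.** *Given a CLIA grammar $G$ and a finite example set $E$, one can compute a semi-linear description of $V(X)$ for every nonterminal $X$. Given also a Presburger specification $\psi(o,\bar x)$, one can decide whether $(\psi,G)$ is realizable over $E$. In particular, both statements hold for LIA grammars.*

*Proof.* Every CLIA operator has a Presburger-definable graph; for IfThenElse, split on the guard in each coordinate. The sets $U_n(X)$ are semi-linear. Both tests in Algorithm 1, namely (1) and (2) for $U_n$, are therefore Presburger sentences and can be decided.

By Lemma 5.1, some $U_n$ equals the closed family $V$, so Step 1 terminates. The family at which it stops is contained in $V$ by the same lemma, and contains $V$ because it is closed. It thus equals $V$, and Step 2 returns the correct answer. ∎

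The proof uses only two facts about And, Not, and LessThan: their values lie in $\{0,1\}^d$, and their graphs are Presburger-definable. It applies unchanged when further Presburger-definable Boolean-valued operators, such as equality or divisibility by a constant, are added.

## 6 Related Work

*Unrealizability in SyGuS.* Theorem 5.2 is due to Hu et al. [7, §§5–6], and theirs is the only earlier proof we know. Other approaches include a reduction to program reachability [6] and a Hoare-style logic [8]. Our coefficients combine two devices from [7]: the negated nonterminals used to remove Minus and the Boolean masks used to remove IfThenElse. There they index new nonterminals and equations, and the masked equations are rebuilt as more guard values are found. Here they are read off a tree whose guards are already present.

One could shorten [7] by citing Parikh's theorem in place of Newton's method. That would retain the rewritings and the alternation between integer and Boolean solving, and it would leave the pumping argument inside the citation. On the other hand, the procedure of [7] has algorithmic advantages over ours. It has been implemented, it has an explicit bound on its outer iterations, and it computes the output sets using only existential arithmetic queries. Our closure test has a quantifier alternation.

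*Parikh's theorem.* Inserting and deleting pieces of a derivation tree while tracking its set of nonterminals is Parikh's method [10], as is the quadratic height threshold. Sin'ya [13], following Takahashi, and Rubtsov [12] give short tree-based proofs, and Rubtsov also uses nonconstructivity to simplify the argument. In those proofs, the basic trees and pumps have bounded size. In ours, only their values are bounded, which lets them carry arbitrary guards.

*Acceleration and affine systems.* Accelerating loops until an underapproximation becomes closed is the scheme of flat acceleration for counter systems [2, 9]. Algorithm 1 applies that scheme to derivation trees, and Lemma 5.1 proves that it terminates for CLIA. Tracking a product of linear maps from a finite monoid, as our coefficients do, also appears in work on affine integer vector addition systems [3].

## References

[1] R. Alur et al. Syntax-guided synthesis. *FMCAD*, 2013.

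[2] S. Bardin, A. Finkel, J. Leroux, and Ph. Schnoebelen. Flat acceleration in symbolic model checking. *ATVA*, 2005.

[3] M. Blondin, C. Haase, F. Mazowiecki, and M. Raskin. Affine extensions of integer vector addition systems with states. *Logical Methods in Computer Science* 17(3), 2021.

[4] B. Caulfield, M. N. Rabe, S. A. Seshia, and S. Tripakis. What's decidable about syntax-guided synthesis? arXiv:1510.08393, 2015.

[5] J. Esparza, S. Kiefer, and M. Luttenberger. Newtonian program analysis. *Journal of the ACM* 57(6), 2010.

[6] Q. Hu, J. Breck, J. Cyphert, L. D'Antoni, and T. Reps. Proving unrealizability for syntax-guided synthesis. *CAV*, 2019. arXiv:1905.05800.

[7] Q. Hu, J. Cyphert, L. D'Antoni, and T. Reps. Exact and approximate methods for proving unrealizability of syntax-guided synthesis problems. *PLDI*, 2020. arXiv:2004.00878.

[8] J. Kim, L. D'Antoni, and T. Reps. Unrealizability logic. *POPL*, 2023. arXiv:2211.07117.

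[9] J. Leroux and G. Sutre. Flat counter automata almost everywhere! *ATVA*, 2005.

[10] R. J. Parikh. On context-free languages. *Journal of the ACM* 13(4):570–581, 1966.

[11] M. Presburger. Über die Vollständigkeit eines gewissen Systems der Arithmetik ganzer Zahlen, in welchem die Addition als einzige Operation hervortritt. *Comptes Rendus du I Congrès des Mathématiciens des Pays Slaves*, 92–101, 1929.

[12] A. Rubtsov. The simplest proof of Parikh's theorem via derivation trees. arXiv:2301.00047, 2023.

[13] R. Sin'ya. Simple proof of Parikh's theorem à la Takahashi. arXiv:1909.09393, 2019.
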